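\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
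\newcommand{\ds}{\,\mathrm{d}s}

\title{A Short Proof of the Detectability Condition for Linear Time Varying Systems with Exponential Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer has to correct only the unstable part of a linear system.
Tranninger, Seeber, Steinberger and Horn made this precise for bounded, block upper triangular time varying systems with an exponential dichotomy in which the upper block is anti-stable and the lower block is stable.
Such a system is uniformly exponentially detectable if and only if its upper block is uniformly completely observable.
This paper gives a short proof of their theorem from the definitions.
Each implication takes one application of the variation of constants formula, and neither block diagonalization nor Riccati theory is needed.
\end{abstract}

\section{Introduction}

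Detectability decides whether the state of a linear system can be estimated by an observer.
A time invariant system is detectable exactly when its non-decaying modes are observable.
For time varying systems, an exponential dichotomy takes the place of the splitting into decaying and growing modes~\cite{Coppel1978}.

Stabilizability under a dichotomy was characterized in~\cite{Ilchmann1987}.
Tranninger, Seeber, Steinberger and Horn~\cite[Theorem~6]{Tranninger2020} treated uniform exponential detectability of bounded block upper triangular systems whose dichotomy has the upper block as its growing part.
They showed that it is equivalent to uniform complete observability of that block.
Their proof passes from anti-stable to block diagonal and then to block triangular systems.
It draws on five outside results: reducibility to block diagonal form~\cite{Coppel1967}, a dichotomy theorem for triangular systems~\cite{Dieci2010}, invariance of uniform complete observability under output injection~\cite{Zhang2015}, stability of the Riccati observer~\cite{Kalman1961}, and a stability theorem for cascades~\cite{Zhou2016}.
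Sufficiency was later obtained under weaker spectral assumptions in~\cite[Theorem~4.3]{Tranninger2022}, again from bounds on the solution of a Riccati equation.

The contribution of this paper is a direct proof of the theorem of~\cite{Tranninger2020} that uses none of these results.
For necessity, a growing solution of the plant is regarded as a solution of the stable error system driven by the output.
It can grow only if the output is large.
For sufficiency, the estimation error of the upper block is multiplied by a Gramian.
The product obeys the adjoint equation of that block, up to a decaying input, and the adjoint of an anti-stable system is stable.

Both devices have predecessors.
The first is the usual way to derive output-to-state stability from detectability, see~\cite{Sontag1997,Chen2026}.
The choice of a long time window, followed by the Cauchy--Schwarz inequality, is retained from~\cite[Proposition~9]{Tranninger2020}, which builds on~\cite{Ikeda1972}.
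The gain is that of the least squares or Kalman-like observers~\cite{Hammouri1990,Chen1999}, here without a forgetting factor.
Equivalently, it is the Kalman--Bucy gain for zero process noise.
That a Gramian conjugates the closed loop to an adjoint system is known from time invariant stabilization, see, e.g.,~\cite{Vest2013}.
What is added here is the observation that the two devices apply to the triangular system as it stands, and that they then prove the whole theorem.

Sections~\ref{sec:problem} and~\ref{sec:basics} collect the definitions.
Section~\ref{sec:main} states and proves the theorem.
Its last part, which the proof does not use, explains a convention on the fundamental matrix that is implicit in~\cite{Tranninger2020} and cannot be dropped.
Section~\ref{sec:conclusion} compares the two proofs.

\emph{Notation:} Bold upper and lower case letters stand for matrices and vectors, and $\bI$ is an identity matrix.
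The symbol $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\preceq$ is the semidefinite order of symmetric matrices.
Time arguments are dropped where no confusion can arise.

\section{Problem Statement}\label{sec:problem}

On $\JJ=[0,\infty)$, consider the system
\begin{equation}\label{eq:system}
\dot\bx=\bA(t)\bx,\qquad \by=\bC(t)\bx
\end{equation}
with $\bx(t)\in\RR^n$, $\by(t)\in\RR^p$ and bounded continuous coefficients.
Its state transition matrix is $\bPhi(t,s)=\bX(t)\bX^{-1}(s)$, where $\bX$ is any fundamental matrix, i.e., any invertible solution of $\dot\bX=\bA\bX$.
If $\|\bA(t)\|\le b$ on $\JJ$, then
\begin{equation}\label{eq:growth}
\|\bPhi(t,s)\|\le e^{b|t-s|}.
\end{equation}

An observer $\dot{\hat\bx}=\bA\hat\bx+\bL(\by-\bC\hat\bx)$ leaves the error $\be=\bx-\hat\bx$, which satisfies
\begin{equation}\label{eq:error}
\dot\be=\left[\bA(t)-\bL(t)\bC(t)\right]\be.
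\end{equation}
The transition matrix of~\eqref{eq:error} is written $\bPhi_e$.

\begin{definition}[uniform exponential detectability]
System~\eqref{eq:system} is uniformly exponentially detectable, or detectable for short, if some bounded gain $\bL$ makes~\eqref{eq:error} uniformly exponentially stable, i.e., if
\begin{equation}\label{eq:UES}
\|\bPhi_e(t,s)\|\le K_e e^{-\mu(t-s)},\qquad t\ge s\ge0,
\end{equation}
with constants $K_e\ge1$ and $\mu>0$.
\end{definition}

It makes no difference below whether gains are required to be continuous or only measurable.
Necessity is proved for measurable gains, and the gain constructed for sufficiency is continuous.
The task is to characterize detectability when the system has an exponential dichotomy.

\section{Exponential Dichotomy and Observability}\label{sec:basics}

\subsection{Exponential Dichotomy}

\begin{definition}[exponential dichotomy]
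System~\eqref{eq:system} has an exponential dichotomy with fundamental matrix $\bX$ and projection $\bP=\bP^2$ if there are $K\ge1$ and $\alpha>0$ such that, for all $t\ge s\ge0$,
\begin{subequations}\label{eq:ED}
\begin{align}
\|\bX(s)(\bI-\bP)\bX^{-1}(t)\|&\le Ke^{-\alpha(t-s)},\label{eq:EDu}\\
\|\bX(t)\bP\bX^{-1}(s)\|&\le Ke^{-\alpha(t-s)}.\label{eq:EDs}
\end{align}
\end{subequations}
\end{definition}

For a constant invertible $\bU$, the pair $(\bX\bU,\bU^{-1}\bP\bU)$ gives the same left hand sides as $(\bX,\bP)$.
A projection of rank $k$ can therefore be normalized to
\begin{equation}\label{eq:P}
\bP=\begin{bmatrix}\bO&\bO\\ \bO&\bI_k\end{bmatrix}.
\end{equation}

\subsection{Observability}

\begin{definition}[uniform complete observability]
The pair $(\bA,\bC)$ is uniformly completely observable if there are $\beta,\sigma>0$ such that
\begin{equation}\label{eq:UCO}
\int_{t_0}^{t_0+\sigma}\|\bC(s)\bx(s)\|^2\ds\ge\beta\|\bx(t_0)\|^2
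\end{equation}
for every $t_0\in\JJ$ and every solution of $\dot\bx=\bA\bx$.
\end{definition}

The integral is the quadratic form of the observability Gramian, evaluated at $\bx(t_0)$.
The customary definition also asks for a uniform upper bound on this Gramian, which is automatic by~\eqref{eq:growth} and the boundedness of $\bC$.

\section{Detectability of Block Triangular Systems with Exponential Dichotomy}\label{sec:main}

\subsection{The Necessary and Sufficient Condition}

\begin{theorem}[detectability condition of~\cite{Tranninger2020}]\label{thm:main}
Consider $\dot\bx=\bB(t)\bx$, $\by=\bC(t)\bx$ with bounded continuous coefficients
\begin{equation}\label{eq:triangular}
\bB=\begin{bmatrix}\bB_{11}&\bB_{12}\\ \bO&\bB_{22}\end{bmatrix},\qquad
\bC=\begin{bmatrix}\bC_1&\bC_2\end{bmatrix},
\end{equation}
and state components $\bx_1\in\RR^{n-k}$, $\bx_2\in\RR^k$.
Suppose that it has an exponential dichotomy with the projection~\eqref{eq:P} and a fundamental matrix $\bX$ of the same block triangular shape.
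Then the system is uniformly exponentially detectable if and only if $(\bB_{11},\bC_1)$ is uniformly completely observable.
\end{theorem}

The matrix $\bX$ has the required shape if $\bX(0)=\bI$.
It also has this shape if it is the triangular factor of a continuous QR decomposition, which is the setting in which the theorem is introduced in~\cite{Tranninger2020}.
For $k=0$ or $k=n$, empty blocks are to be omitted.

Let $\bPhi_1$ and $\bPhi_2$ be the transition matrices of $\bB_{11}$ and $\bB_{22}$.
Diagonal blocks of block triangular matrices are multiplied and inverted separately.
Hence $\bPhi_1(s,t)$ is the upper left block of the matrix in~\eqref{eq:EDu}, and $\bPhi_2(t,s)$ is the lower right block of the matrix in~\eqref{eq:EDs}.
For $t\ge s\ge0$, this gives
\begin{subequations}\label{eq:blocks}
\begin{align}
\|\bPhi_1(s,t)\|&\le Ke^{-\alpha(t-s)},\label{eq:anti}\\
\|\bPhi_2(t,s)\|&\le Ke^{-\alpha(t-s)}.\label{eq:stable}
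\end{align}
\end{subequations}
In words, the upper block is anti-stable and the lower block is stable.
The dichotomy enters the proof only through~\eqref{eq:blocks}.
From now on, $b$ is a common bound for $\|\bB(t)\|$ and $\|\bC(t)\|$.

\subsection{A Gramian for the Anti-Stable Block}

Let $\bW$ be the solution of the linear equation
\begin{equation}\label{eq:W}
\dot\bW=-\bB_{11}^\T\bW-\bW\bB_{11}+\bC_1^\T\bC_1,\quad \bW(0)=\bI.
\end{equation}
It exists on all of $\JJ$, and it is symmetric by uniqueness.

\begin{lemma}[Gramian bounds]\label{lem:W}
If~\eqref{eq:anti} holds and $(\bB_{11},\bC_1)$ is uniformly completely observable, then there are $w_1,w_2>0$ with $w_1\bI\preceq\bW(t)\preceq w_2\bI$ for all $t\in\JJ$.
\end{lemma}

\begin{proof}
Along any solution of $\dot\bx_1=\bB_{11}\bx_1$, the derivative of $\bx_1^\T\bW\bx_1$ is $\|\bC_1\bx_1\|^2$. Thus
\[
\bx_1^\T(t)\bW(t)\bx_1(t)=\|\bx_1(0)\|^2+\int_0^t\|\bC_1\bx_1\|^2\ds.
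\]
By~\eqref{eq:anti}, the right hand side is at most $w_2\|\bx_1(t)\|^2$ with $w_2=K^2(1+b^2/(2\alpha))$.
It is at least $\|\bx_1(0)\|^2$ for $t\le\sigma$ and, by~\eqref{eq:UCO}, at least $\beta\|\bx_1(t-\sigma)\|^2$ for $t\ge\sigma$.
In both cases,~\eqref{eq:growth} yields the lower bound $w_1\|\bx_1(t)\|^2$ with $w_1=\min\{1,\beta\}e^{-2b\sigma}$.
As $\bx_1(t)$ is arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Necessity.}
Let $\bL$ satisfy~\eqref{eq:UES} and $\|\bL(t)\|\le\ell$ with $\ell>0$.
Fix $\sigma>0$ such that $KK_ee^{-\mu\sigma}\le\frac12$.
If $\dot\bx_1=\bB_{11}\bx_1$, then $\bx=(\bx_1,\bO)$ solves $\dot\bx=\bB\bx$, which can be written as
\begin{equation}\label{eq:driven}
\dot\bx=(\bB-\bL\bC)\bx+\bL\bC_1\bx_1.
\end{equation}
For any $t_0\in\JJ$, inequality~\eqref{eq:anti} and variation of constants in~\eqref{eq:driven} give
\begin{align*}
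\|\bx_1(t_0)\|&\le K\|\bx(t_0+\sigma)\|\\
&\le\tfrac12\|\bx_1(t_0)\|+KK_e\ell\int_{t_0}^{t_0+\sigma}\|\bC_1\bx_1\|\ds.
\end{align*}
By the Cauchy--Schwarz inequality, $(\bB_{11},\bC_1)$ satisfies~\eqref{eq:UCO} with $\beta=(4K^2K_e^2\ell^2\sigma)^{-1}$.

\smallskip
\emph{Sufficiency.}
By Lemma~\ref{lem:W}, the gain
\begin{equation}\label{eq:gain}
\bL=\begin{bmatrix}\bW^{-1}\bC_1^\T\\ \bO\end{bmatrix}
\end{equation}
is bounded and continuous.
The error system consists of $\dot\be_2=\bB_{22}\be_2$ and
\[
\bW\dot\be_1=(\bW\bB_{11}-\bC_1^\T\bC_1)\be_1+(\bW\bB_{12}-\bC_1^\T\bC_2)\be_2.
\]
Adding $\dot\bW\be_1$ from~\eqref{eq:W} shows that $\bv=\bW\be_1$ obeys
\begin{equation}\label{eq:adjoint}
\dot\bv=-\bB_{11}^\T\bv+(\bW\bB_{12}-\bC_1^\T\bC_2)\be_2.
\end{equation}
The coefficient of $\be_2$ has norm at most $g=w_2b+b^2$.
Since $\partial_t\bPhi_1(s,t)=-\bPhi_1(s,t)\bB_{11}(t)$, the transition matrix of $-\bB_{11}^\T$ from time $s$ to time $t$ is $\bPhi_1^\T(s,t)$, which decays by~\eqref{eq:anti}.
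For $t_0\in\JJ$ and $\tau=t-t_0\ge0$, inequality~\eqref{eq:stable} and variation of constants in~\eqref{eq:adjoint} therefore give
\begin{align*}
\|\be_2(t)\|&\le Ke^{-\alpha\tau}\|\be_2(t_0)\|,\\
\|\bv(t)\|&\le Ke^{-\alpha\tau}\bigl(\|\bv(t_0)\|+gK\tau\|\be_2(t_0)\|\bigr).
\end{align*}
With $w_1\|\be_1\|\le\|\bv\|\le w_2\|\be_1\|$, it follows that
\[
\|\be(t)\|\le K\Bigl(1+\frac{w_2+gK\tau}{w_1}\Bigr)e^{-\alpha\tau}\|\be(t_0)\|.
\]
No constant depends on $t_0$, so~\eqref{eq:UES} holds for every $\mu\in(0,\alpha)$ with a suitable $K_e$.\hfill$\square$

\subsection{Arbitrary Fundamental Matrices}

The statement in~\cite{Tranninger2020} does not name the fundamental matrix.
Its proof begins by applying~\cite[Proposition~11]{Tranninger2020}, whose dichotomy hypotheses are exactly~\eqref{eq:blocks}, so the argument above covers every system covered there.
Some link between $\bX$ and the block structure is indispensable.
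For instance,
\[
\bB=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad
\bX(t)=\begin{bmatrix}0&e^{-t}\\e^{t}&0\end{bmatrix}
\]
satisfy~\eqref{eq:ED} with $\bP=\operatorname{diag}(0,1)$.
For $\bC=[1\;\;0]$, the upper block is uniformly completely observable, yet $\be(t)=(0,e^t)$ solves the error system for every gain.

The criterion that is valid for every $\bX$ follows from Theorem~\ref{thm:main} by Perron's orthogonal triangularization, which is used for the same purpose in~\cite{Tranninger2020}.

\begin{corollary}[coordinate-free condition]\label{cor:general}
Let~\eqref{eq:system} have an exponential dichotomy with any $\bX$ and $\bP$.
It is detectable if and only if there are $\beta,\sigma>0$ such that~\eqref{eq:UCO} holds for all $t_0\in\JJ$ and all solutions $\bx(t)=\bX(t)(\bI-\bP)\bxi$, $\bxi\in\RR^n$.
\end{corollary}

\begin{proof}
Normalizing $\bP$ to~\eqref{eq:P} does not change this set of solutions.
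The Gram--Schmidt process gives $\bX=\bQ\bR$ with continuously differentiable factors, $\bQ$ orthogonal and $\bR$ upper triangular.
Then $\bz=\bQ^\T\bx$ satisfies $\dot\bz=\bB\bz$, $\by=\bC\bQ\bz$ with
\[
\bB=\dot\bR\bR^{-1}=\bQ^\T\bA\bQ-\bQ^\T\dot\bQ.
\]
This matrix is upper triangular and $\bB+\bB^\T=\bQ^\T(\bA+\bA^\T)\bQ$, so it is bounded.
Because $\bQ$ preserves norms, $\bR$ satisfies~\eqref{eq:ED}, and bounded stabilizing gains correspond under $\bL\mapsto\bQ^\T\bL$.
The solutions $\bR(\bI-\bP)\bxi$ are precisely those with $\bz_2=\bO$, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

The convention in Theorem~\ref{thm:main} excludes only those matrices $\bB$ for which the equivalence fails for some output.
To see this, let $\bB$ in~\eqref{eq:triangular} have a dichotomy with the projection~\eqref{eq:P} and any $\bX$.
Let $\mathcal V$ be the range of $\bX(0)\bP$, and let $\mathcal E=\RR^{n-k}\times\{\bO\}$.

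If $\mathcal V\cap\mathcal E=\{\bO\}$, choose $\bU$ such that the columns of $\bX(0)\bU$ are a basis of $\mathcal E$ followed by a basis of $\mathcal V$.
Then $\bX\bU$ is block upper triangular, and $\bU\bP\bU^{-1}$ has the same range as $\bP$.
On $\JJ$, a dichotomy persists, with a possibly larger $K$, when its projection is replaced by one with the same range~\cite[Lecture~2]{Coppel1978}.
Hence Theorem~\ref{thm:main} applies with $\bX\bU$.

Otherwise, take the bounded matrix $\bC=\bX(\bI-\bP)\bX^{-1}$.
The solutions in Corollary~\ref{cor:general} have $\by=\bx$ and satisfy~\eqref{eq:UCO} by~\eqref{eq:growth}, so the system is detectable.
A nonzero solution starting in $\mathcal V\cap\mathcal E$ has $\bx_2=\bO$ and $\by=\bO$, so $(\bB_{11},\bC_1)$ is not uniformly completely observable.

\section{Conclusion and Outlook}\label{sec:conclusion}

The detectability condition of~\cite{Tranninger2020} has been derived from the two identities~\eqref{eq:driven} and~\eqref{eq:adjoint}.
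Identity~\eqref{eq:driven} involves the output of the plant and not that of the error system, so observability never has to be carried across an output injection.
Identity~\eqref{eq:adjoint} makes the decay of the error a consequence of the assumed bounds~\eqref{eq:blocks}, and thereby replaces the stability theory of the Riccati observer.
The coupling $\bB_{12}$ drops out of the first estimate and is only a bounded coefficient in the second, so there is no need to remove it by a transformation.

The gain~\eqref{eq:gain} is computed forward in time from a linear equation for an $(n-k)\times(n-k)$ matrix.
It requires no knowledge of $K$, $\alpha$, $\beta$ or $\sigma$, and it achieves every decay rate below $\alpha$.
Its behavior when the triangular form is known only through a numerical QR decomposition remains to be studied.

\end{document}
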